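\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\re}[1]{\xrightarrow{#1}}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\STI}{\mathsf{SumToInfinity}}
\newcommand{\Rate}{\mathsf{Rate}}
\newcommand{\Poly}{\mathsf{Poly}}

\title{How fast does the sum go to infinity?\\
A trade-off between memory and speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a game on a possibly infinite graph with integer weights, a player who can force the sum of the weights to tend to $+\infty$ can do so positionally. We ask how much speed this costs. Suppose that the weights are bounded and that she can force growth of order $n^a$, where $0<a<1$. We show that the best growth she can always force positionally is $n^{2-1/a}$ if $a>1/2$, $\log n$ if $a=1/2$, and $\log\log n$ if $a<1/2$. These are cases of a formula that covers every concave sublinear rate. One bit of memory restores polynomial growth: with $M\ge2$ memory states, the best exponent she can always force is exactly
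\[
\frac{a}{a+(1-a)\,a^{-1/(M-1)}}.
\]
Optimality holds already on finitely branching graphs with weights $-1,0,1$. With unbounded weights, she may be able to force a given concave sublinear rate while no finite-memory strategy forces any rate at all.
\end{abstract}

\section{Context and contribution}\label{sec:intro}

A \emph{game graph} is a directed graph of any cardinality, without dead-ends, whose edges carry integer weights and whose vertices are divided between Eve and Adam. The owner of the current vertex picks the next edge, and the resulting infinite path is a \emph{play}. We write $S_n$ for the sum of its first $n$ weights. An \emph{objective} is a subset of $\Z^\omega$, and a strategy of Eve \emph{wins} it from a vertex if it contains the weight sequences of all plays from that vertex consistent with the strategy.

An \emph{$M$-state strategy} has $M$ memory states, one of them initial. It updates its state after each edge, as a function of the state and the edge, and it chooses Eve's moves as a function of the state and the current vertex. It is \emph{positional} if $M=1$.

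Casares, Ohlmann and Vandenhove~\cite{COV} proved that positional strategies suffice, on all game graphs, for the objective $\STI$, which requires $S_n\to+\infty$. Sun~\cite{Sun} extended this to countable disjunctions of such objectives. Neither result says how fast the sum diverges. To measure this, call a \emph{rate} a non-decreasing unbounded function $g\colon\N\to\mathbb R_{\ge0}$ with $g(0)=0$, and let
\[
\Rate(g)=\{w_0w_1\ldots\in\Z^\omega\mid \liminf_{n} S_n/g(n)>0\}.
\]
Linear speed comes at no cost: $\Rate(n)$ is the strict mean-payoff objective, for which positional strategies suffice on all game graphs~\cite{OhlMP,OS}. On a finite graph this is the whole story, since a positional strategy winning $\STI$ allows only positive cycles. On infinite graphs, Eve may be able to force $\sqrt n$ and nothing faster. She then has a positional strategy making the sum diverge. \emph{What rate can she keep with such a strategy, and what does each further memory state buy?}

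To our knowledge, these questions have not been considered. The known results on the memory needed for total and mean payoff over infinite graphs concern thresholds on the limits of $S_n$ or $S_n/n$; see~\cite{BIPTV,OS}, and~\cite{MM} for Markov decision processes. The closest in spirit is the work of Fijalkow, Horn, Kuperberg and Skrzypczak~\cite{FHKS}, who ask whether memory can be saved by relaxing the bound in games where counters must stay bounded.

We start with positional strategies. A \emph{pace} is a non-decreasing unbounded function $\ell\colon\N\to\N_{\ge1}$. It defines two sequences, by $\tau_0=\sigma_0=0$ and
\[
\tau_{k+1}=\tau_k+\ell(k),\qquad \sigma_{k+1}=\sigma_k+\ell(\sigma_k),
\]
and two rates,
\[
g_\ell(n)=\max\{k\mid\tau_k\le n\},\qquad h_\ell(n)=\max\{k\mid\sigma_k\le n\}.
\]
Thus $g_\ell$ needs $\ell(k)$ steps to go from $k$ to $k+1$. Every concave sublinear rate has the same order of growth as some $g_\ell$.\footnote{Extend $g$ piecewise linearly and take $\ell(k)=\lceil g^{-1}(k+1)-g^{-1}(k)\rceil$.} Our first result is that positionality turns $g_\ell$ into $h_\ell$.

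\begin{theorem}\label{thm:pos}
Let $\ell$ be a pace.
\begin{enumerate}
\item[(i)] In every game graph with bounded weights, Eve has a positional strategy that wins $\Rate(h_\ell)$ from all vertices from which she can win $\Rate(g_\ell)$.
\item[(ii)] There is a countable, finitely branching game graph with weights in $\{-1,0,1\}$, and a vertex from which Eve can win $\Rate(g_\ell)$, such that every rate $h$ for which she wins $\Rate(h)$ positionally from this vertex satisfies $h=O(h_\ell)$.
\end{enumerate}
\end{theorem}

For $\ell(k)=\lceil(k+1)^r\rceil$ we have $g_\ell=\Theta(n^a)$ with $a=1/(1+r)$. Moreover, $\sigma_k=\Theta(k^{1/(1-r)})$ if $r<1$, $\sigma_k=2^k-1$ if $r=1$, and $\log\sigma_k=\Theta(r^k)$ if $r>1$. Together with the pace $\ell(k)=2^k$, this gives the following orders of growth.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c|c}
any strategy & $n^a$, $\frac12<a<1$ & $\sqrt n$ & $n^a$, $0<a<\frac12$ & $\log n$\\\hline
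positional & $n^{2-1/a}$ & $\log n$ & $\log\log n$ & $\log^* n$
\end{tabular}
\end{center}
The collapse at $\sqrt n$ disappears as soon as Eve has two memory states. For polynomial rates, we determine the whole trade-off.

\begin{theorem}\label{thm:mem}
Let $0<a<1$, let $M\ge2$, and put
\[
b=\frac{a}{a+(1-a)\,a^{-1/(M-1)}}.
\]
\begin{enumerate}
\item[(i)] In every game graph with bounded weights, Eve has an $M$-state strategy that wins $\Rate(n^b)$ from all vertices from which she can win $\Rate(n^a)$.
\item[(ii)] There is a countable, finitely branching game graph with weights in $\{-1,0,1\}$, depending only on $a$, and a vertex from which Eve can win $\Rate(n^a)$, such that every $M$-state strategy admits a play from this vertex with $\liminf_n S_n/n^b<+\infty$.
\end{enumerate}
\end{theorem}

For instance, $\sqrt n$ becomes $\log n$ with one state, $n^{1/3}$ with two, and $n^{\sqrt2-1}$ with three. For fixed $a$, every additional state increases the exponent, and $a-b=\Theta(1/M)$. The two theorems also settle the memory of several objectives.

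\begin{corollary}\label{cor}
Over game graphs with bounded weights, the following hold.
\begin{enumerate}
\item[(i)] Two memory states suffice for $\Poly=\bigcup_{a>0}\Rate(n^a)$, and one does not.
\item[(ii)] Finite memory does not suffice for $\Rate(n^a)$ when $0<a<1$.
\item[(iii)] Positional strategies suffice for $\Rate(g_\ell)$ if and only if $g_\ell=O(h_\ell)$. For the pace $\ell(k)=\lceil\exp(\ln^\theta(k+1))\rceil$ with $0<\theta<1$, this holds if and only if $\theta\le1/2$.
\end{enumerate}
\end{corollary}

The borderline case in (iii) is the rate $n\,e^{-\sqrt{\ln n}}$. Finally, the bound on the weights cannot be dropped, although it plays no role for $\STI$ or $\Rate(n)$.

\begin{theorem}\label{thm:unb}
For every pace $\ell$, there is a countable game graph with unbounded integer weights, and a vertex from which Eve can win $\Rate(g_\ell)$, but from which no finite-memory strategy wins $\Rate(h)$ for any rate $h$.
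\end{theorem}

Section~\ref{sec:upper} builds the strategies. It uses the method of ordered universal graphs of Ohlmann~\cite{Ohl} and of Casares and Ohlmann~\cite{CO}, applied to truncations of a graph modelled on the one in~\cite{COV}. Section~\ref{sec:lower} proves optimality. As in Ohlmann's subset-choice game~\cite{Ohl}, Adam may offer Eve a choice among several positions. The main new step is to attach $M+1$ potentials to an $M$-state strategy and to find $M+1$ positions, each of which is the best for one potential. Section~\ref{sec:unb} treats unbounded weights.

We leave open the optimal rate for $M\ge2$ states when the original rate is not polynomial.

\section{Achieving the rates}\label{sec:upper}

In this section, graphs have integer weights and may have dead-ends. A \emph{morphism} is a map between vertex sets that sends edges to edges of the same weight. A graph \emph{satisfies} an objective if all its infinite paths do. The \emph{weight} of a finite path is the sum of its weights. For a node $x$ of a rooted tree $T$, we write $T[x]$ for the subtree rooted at $x$. A tree \emph{stays above} a function $\gamma$ if every path of length $n$ from its root has weight at least $\gamma(n)$.

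\paragraph{From graphs to strategies.}
The next two lemmas adapt arguments from~\cite{Ohl,CO,OS}. We prove them because we need versions in which the objective changes. Given rates $\gamma_1\ge\gamma_2\ge\cdots$, let $W(\gamma_\bullet)$ be the objective requiring that, for some $K$, we have $S_n\ge\gamma_K(n)$ for all large $n$. The choice $\gamma_K=g/K$ gives $\Rate(g)$.

\begin{lemma}\label{lem:subtree}
If all infinite paths from the root of a tree $T$ belong to $W(\gamma_\bullet)$, then there are a node $x$ and an integer $K\ge1$ such that $T[x]$ stays above $\gamma_K-K$.
\end{lemma}
\begin{proof}
Assume not, and let $x_0$ be the root. Given a node $x_{K-1}$, reached from the root by a path of length $m$ and weight $s$, take $K'\ge\max(K,s)$. Some path from $x_{K-1}$, of length $n$, has weight less than $\gamma_{K'}(n)-K'$, and necessarily $n\ge1$. Its endpoint $x_K$ is reached from the root with weight less than $\gamma_{K'}(n)\le\gamma_K(m+n)$. The branch through all the $x_K$ is not in $W(\gamma_\bullet)$.
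\end{proof}

Call a graph \emph{$M$-chained} if its vertices are partitioned into $M$ well-ordered sets, its \emph{chains}, such that $u\re{w}u'$ implies $u\re{w}u''$ whenever $u''\le u'$ in the chain of $u'$. This is a one-sided version of the separated monotone graphs of~\cite{CO}.

\begin{lemma}\label{lem:transfer}
Let $B\ge1$, and let $W'$ be an objective closed under adding finite prefixes. Assume that for every $K$ there is an $M$-chained graph $Y_K$ satisfying $W'$, into which every tree with weights in $[-B,B]$ that stays above $\gamma_K-K$ has a morphism. Then, in every game graph with weights in $[-B,B]$, Eve has an $M$-state strategy that wins $W'$ from all vertices from which she can win $W(\gamma_\bullet)$.
\end{lemma}
\begin{proof}
For each vertex from which Eve can win $W(\gamma_\bullet)$, fix a winning strategy and form the tree of finite plays consistent with it. We dismantle the resulting forest by transfinite recursion. At stage $\xi$, if any node is left, apply Lemma~\ref{lem:subtree} to one of the remaining trees. This gives a subtree with a morphism $\phi_\xi$ into some $Y_K$. Remove this subtree, and give each of its nodes $x$ the \emph{label} $(\xi,\phi_\xi(x))$ and the \emph{colour} $i\in\{1,\dots,M\}$ of the chain containing $\phi_\xi(x)$. A child is removed no later than its parent. Labels of nodes of the same colour are well-ordered lexicographically.

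Let $v$ be a vertex at which some node ends, and let $i$ be a colour. Let $x(v,i)$ be a node with least label among those of colour $i$ ending at $v$, or any node ending at $v$ if none has colour $i$. Eve's memory states are the colours. At her vertex $v$ in state $i$, she plays the edge leading to the child of $x(v,i)$. When either player takes an edge from $v$, the new state is the colour of the corresponding child of $x(v,i)$.

Consider a play consistent with this strategy, and let $x_0,x_1,\dots$ be the nodes $x(v,i)$ along it. Let $x_n'$ be the child of $x_n$ given by the next edge, of weight $w_n$. Then $x_{n+1}$ has the colour of $x_n'$, and its label is no larger. The stages of the $x_n$ are therefore non-increasing, and eventually equal to some $\xi$. From then on,
\[
\phi_\xi(x_n)\re{w_n}\phi_\xi(x'_n)\ge\phi_\xi(x_{n+1}).
\]
Hence a suffix of the play labels a path of some $Y_K$, and the play is in $W'$.
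\end{proof}

\paragraph{Definition of $U$.}
Fix an integer $B\ge1$. The vertices of $U$ are the pairs $(p,t)\in\N\times\N_{\ge1}$, made of a \emph{level} and a \emph{timer}. For integers $w$ with $|w|\le B$, we put
\[
(p,t)\re{w}(p',t')\iff p'<p+w\ \text{ or }\ [\,p'=p+w\text{ and }t'<t\,].
\]
The level plays the role of the length of a tuple in the graph of~\cite{COV}, and the timer replaces its ordinal entries. Lowering the target of an edge in the lexicographic order yields an edge.

The \emph{gain} of the edge above is $p+w-p'\ge0$. On any path $(p_0,t_0)\to(p_1,t_1)\to\cdots$, we have
\begin{equation}\label{eq:gain}
p_0+S_n=p_n+(\text{total gain of the first $n$ edges}).
\end{equation}
Moreover, among the $t_n$ edges that follow $(p_n,t_n)$, at least one has positive gain.

Let $g$ be a rate and let $T$ be a tree with weights in $[-B,B]$ that stays above $g/K-K$. For a node $x$ reached from the root by a path of length $n$ and weight $s$, define
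\begin{equation}\label{eq:morph}
k(x)=\Big\lfloor\frac{g(n)}{2K}\Big\rfloor,\quad
p(x)=s+K-k(x),\quad
t(x)=\min\Big\{m\ge1\ \Big|\ \Big\lfloor\frac{g(n+m)}{2K}\Big\rfloor>k(x)\Big\}.
\end{equation}
Then $p(x)\ge g(n)/K-k(x)\ge k(x)$. Along an edge of weight $w$, either $k$ increases and $p$ changes by less than $w$, or $k$ is unchanged, $p$ changes by $w$ and $t$ decreases. So $x\mapsto(p(x),t(x))$ is a morphism from $T$ to $U$.

\paragraph{One memory state.}
With a single chain, we bound the timer in terms of the level.

\begin{lemma}\label{lem:upper1}
For every pace $\ell$ and all $B,K\ge1$, there is a $1$-chained graph satisfying $\Rate(h_\ell)$ into which every tree with weights in $[-B,B]$ that stays above $g_\ell/K-K$ has a morphism.
\end{lemma}
\begin{proof}
Restrict $U$ to the pairs with $t\le2K\ell(2K(p+1))$, ordered lexicographically. This graph is $1$-chained. In \eqref{eq:morph} with $g=g_\ell$, a node with $k(x)=k$ has depth $n\ge\tau_{2Kk}$, and $n+t(x)=\tau_{2K(k+1)}$. Hence $t(x)\le2K\ell(2K(k+1))$. Since $k\le p(x)$, the morphism takes its values in the restriction.

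Now take an infinite path of the restriction, and let $D=2K(p_0+B+1)$. Since $p_n\le p_0+Bn$, we have $t_n\le D\ell(Dn+D)$. Define $n_0=0$ and $n_{j+1}=n_j+D\ell(Dn_j+D)$. At least $j$ of the first $n_j$ edges have positive gain, so $S_n\ge j-p_0$ for all $n\ge n_j$, by \eqref{eq:gain}.

The numbers $z_j=Dn_j+D$ satisfy $z_{j+1}=z_j+D^2\ell(z_j)$. As $\sigma_D\ge D$ and $\sigma_{k+D^2}\ge\sigma_k+D^2\ell(\sigma_k)$, induction gives $n_j\le z_j\le\sigma_{D+jD^2}$. Thus $h_\ell(n)\ge D+jD^2$ implies $S_n\ge j-p_0$, and the path is in $\Rate(h_\ell)$.
\end{proof}

\paragraph{Several memory states.}
For $0<a<1$ and $M\ge2$, we use throughout the notation
\begin{equation}\label{eq:param}
r=\frac1a-1,\qquad\rho=a^{-1/(M-1)}>1,\qquad\text{so that}\quad\rho^{M-1}=1+r\quad\text{and}\quad b=\frac1{1+\rho r}.
\end{equation}
We cut time into epochs, and Eve remembers the epoch modulo $M$. Epochs with the same residue use very different levels, so confusing them produces a large gain.

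\begin{lemma}\label{lem:upperM}
For all $B,K\ge1$, there is an $M$-chained graph satisfying $\Rate(n^b)$ into which every tree with weights in $[-B,B]$ that stays above $n^a/K-K$ has a morphism.
\end{lemma}
\begin{proof}
In \eqref{eq:morph} with $g(n)=n^a$, a node with $k(x)=k$ has depth $n\ge(2Kk)^{1+r}$, and $n+t(x)=\lceil(2K(k+1))^{1+r}\rceil$. Also $p(x)\le Bn+K$. So there is an integer $D\ge1$, depending only on $a$, $B$ and $K$, such that
\[
k\le p(x)\le D(k+1)^{1+r}\qquad\text{and}\qquad t(x)\le D(k+1)^r.
\]
Let $k_0=0$ and $k_{j+1}=\lceil3D(k_j+1)^\rho\rceil$. Since $\rho^{M-1}=1+r$, we have
\begin{equation}\label{eq:sep}
k_{j+M}\ge3D\,k_{j+1}^{1+r}.
\end{equation}
Define a graph $Y$ on the triples of integers $(j,p,t)$ with
\[
j\ge0,\qquad k_j\le p\le Dk_{j+1}^{1+r},\qquad1\le t\le Dk_{j+1}^r.
\]
We call $j$ the \emph{epoch}. The edges are given by
\[
(j,p,t)\re{w}(j',p',t')\iff(p,t)\re{w}(p',t')\text{ in }U\ \text{ and }\ [\,j'\ge j\text{ or }2p'\le p+w\,].
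\]
Send a tree node $x$ to $(j,p(x),t(x))$, where $k_j\le k(x)<k_{j+1}$. The epoch does not decrease along an edge of the tree, so this is a morphism into $Y$.

The chains of $Y$ are the classes of $j$ modulo $M$, ordered lexicographically. Replace the target of an edge by a smaller triple $(j'',p'',t'')$ of its chain. If $j''=j'$, both conditions are preserved. Otherwise $j''\le j'-M$, and \eqref{eq:sep} gives $p''\le k_{j'}/3\le p'/3$, with $p'>0$. Then $p''<p+w$ and $2p''\le p+w$, so we again have an edge. Thus $Y$ is $M$-chained.

Finally, take an infinite path of $Y$ and an integer $n$. Let $Z=p_0+S_n$, and let $J$ be the largest epoch among the first $n+1$ vertices. If the last of these has epoch $J$, then $Z\ge k_J$ by \eqref{eq:gain}. If not, one of the first $n$ edges goes from epoch $J$ to a smaller one, and its gain is at least $(p+w)/2\ge(k_J-B)/2$. In both cases $k_J\le2Z+B$.

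The timers of these vertices are at most $Dk_{J+1}^r$, and at most $Z$ of the first $n$ edges have positive gain. Therefore
\[
n\le(Z+1)\,Dk_{J+1}^r=O\big((Z+1)^{1+\rho r}\big),
\]
with a constant independent of $n$. So the path is in $\Rate(n^b)$.
\end{proof}

\begin{example}
Take $a=1/2$ and $M=2$, so that $r=1$ and $\rho=2$. Up to constants, epoch $j$ uses levels from $k_j$ to $k_j^4$ and timers up to $k_j^2$. Its levels overlap only with those of the two adjacent epochs. A path that reaches epoch $j$ has secured a sum of order $k_j$, and it can spend about $k_j^3$ steps there before the timers contribute as much again. This explains the exponent $1/3$.
\end{example}

The objectives $\Rate(h_\ell)$ and $\Rate(n^b)$ are closed under adding prefixes, since both rates have bounded increments. Lemma~\ref{lem:transfer}, combined with Lemmas~\ref{lem:upper1} and~\ref{lem:upperM}, thus proves Theorems~\ref{thm:pos}(i) and~\ref{thm:mem}(i).

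\section{Optimality of the rates}\label{sec:lower}

\paragraph{Definition of $G_\ell$.}
Fix a pace $\ell$. A \emph{position} is a pair $(n,s)\in\N^2$ with $s\le n<\tau_{s+1}$, that is, with $g_\ell(n)\le s\le n$. We call $s$ its \emph{height} and $o=(0,0)$ the \emph{origin}. A \emph{menu} is a nonempty set of positions in which any two heights $s,s'$ satisfy $s'\le4s$.

In the game graph $G_\ell$, Adam owns the positions and Eve owns the menus. There are three kinds of edges:
\begin{itemize}
\item \emph{grid edges} $(n,s)\re{w}(n+1,s+w)$ between positions, for $w\in\{-1,0,1\}$;
\item \emph{restart edges} $x\re{1}o$, for every position $x$;
\item \emph{menu edges} $x\re{1}A$ and $A\re{1}x$, for every menu $A$ and every $x\in A$.
\end{itemize}
There are finitely many positions of each height, so $G_\ell$ is countable and finitely branching. Every position $(n,s)$ can be reached from $o$ along grid edges, by a path of length $n$ and weight $s$. All plays below start at $o$.

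\begin{lemma}\label{lem:honest}
In $G_\ell$, Eve can ensure $S_N\ge g_\ell(N)$ for all $N$.
\end{lemma}
\begin{proof}
From a menu, Eve returns to the position that Adam just left. A finite play then consists of $q+1$ grid paths from $o$, ending at positions $(n_0,s_0),\dots,(n_q,s_q)$, together with $q$ restart edges and some number $m$ of menu edges. Its length $N$ satisfies
\[
N+1=m+\sum_j(n_j+1)\le\tau_m+\sum_j\tau_{s_j+1}\le\tau_{S_N+1}.
\]
The last step uses $S_N+1=m+\sum_j(s_j+1)$ and the inequality $\tau_k+\tau_{k'}\le\tau_{k+k'}$, which holds because $\ell$ is non-decreasing. Hence $g_\ell(N)\le S_N$.
\end{proof}

\paragraph{Potentials.}
Fix $M\ge1$ and an $M$-state strategy that wins $W(\gamma_\bullet)$ from $o$, for some rates $\gamma_1\ge\gamma_2\ge\cdots$. A \emph{configuration} is a pair of a vertex and a memory state, and the moves consistent with the strategy form a graph on configurations.

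Apply Lemma~\ref{lem:subtree} to the tree of consistent finite plays, and prolong the node it provides by at most two edges of weight $1$ to reach $o$. We obtain a configuration $c_0$ at $o$, a rate $\gamma$ among the $\gamma_i$, and an integer $K\ge1$ such that
\begin{equation}\label{eq:uniform}
\text{every path of length $N$ from $c_0$ has weight at least $\gamma(N)-K$.}
\end{equation}
From now on, we consider only configurations reachable from $c_0$. For such a configuration $c$, let
\begin{align*}
\alpha(c)&=K+\min\{\text{weight of }\pi\mid\pi\text{ is a path from $c_0$ to $c$}\},\\
\beta(c)&=-\min\{\text{weight of }\pi\mid\pi\text{ is a finite, possibly empty, path from $c$}\}.
\end{align*}
By \eqref{eq:uniform}, both minima exist and $0\le\beta(c)\le\alpha(c)$. For an edge $c\re{w}c'$, we have $\alpha(c')\le\alpha(c)+w$ and $\beta(c')\le\beta(c)+w$.

We interpolate between these two quantities. For $0\le i\le M$, let $\mu_i=i/(M+1)$, and define the $i$-th \emph{potential} of a position $x$ by
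\[
f_i(x)=\min\{\mu_i\alpha(c)+(1-\mu_i)\beta(c)\mid c\text{ is a configuration at }x\}.
\]
If $x$ has height $s$, then Adam can reach it from $c_0$ with weight $s$, so
\[
0\le f_0(x)\le f_1(x)\le\dots\le f_M(x)\le s+K.
\]
Since Adam owns the positions, a grid edge $x\re{w}y$ satisfies $f_i(y)\le f_i(x)+w$. Define the \emph{lags} and the \emph{slopes} of $x$ by
\[
e_i(x)=s+K-f_i(x)\quad(0\le i\le M),\qquad\Delta_i(x)=f_i(x)-f_{i-1}(x)\quad(1\le i\le M).
\]
Lags lie in $[0,s+K]$ and do not decrease along grid edges, and $\Delta_i=e_{i-1}-e_i\ge0$.

The proofs play two facts against each other. The first is that slopes are large wherever Adam can spend a long time without increasing the lags much.

\begin{lemma}\label{lem:slope}
Suppose that every lag increases by at most $\delta$ along some grid path of length $H$ starting at $x$. Then every slope of $x$ is at least $\gamma(H)/(M+1)-\delta$.
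\end{lemma}
\begin{proof}
Fix $1\le i\le M$ and write $\mu=\mu_i$. Let $c$ be a configuration attaining $f_i(x)$. Following the path, of weight $w$ say, leads from $c$ to a configuration $c'$ with
\[
\mu\alpha(c')+(1-\mu)\beta(c')\ge f_i(x)+w-\delta=\mu(\alpha(c)+w)+(1-\mu)(\beta(c)+w)-\delta.
\]
As $\alpha(c')\le\alpha(c)+w$ and $1-\mu\ge1/(M+1)$, it follows that $\beta(c')\ge\beta(c)+w-(M+1)\delta$.

Concatenate a lightest path from $c_0$ to $c$, the given path, and a lightest path from $c'$. The result has length at least $H$, so \eqref{eq:uniform} gives $\alpha(c)+w-\beta(c')\ge\gamma(H)$. Hence $\alpha(c)-\beta(c)\ge\gamma(H)-(M+1)\delta$. To conclude, using $c$ in the definition of $f_{i-1}(x)$ shows that $\Delta_i(x)\ge(\alpha(c)-\beta(c))/(M+1)$.
\end{proof}

The second fact is that the strategy leaves each menu in at most $M$ ways.

\begin{lemma}\label{lem:menu}
Let $y_0,\dots,y_M$ be positions forming a menu, and let $m_i=\min_{j<i}f_i(y_j)$. It is impossible that, for every $1\le i\le M$,
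\begin{equation}\label{eq:menu}
f_i(y_i)<m_i-2\qquad\text{and}\qquad f_0(y_i)>m_i+2-\min_{j<i}\Delta_i(y_j).
\end{equation}
\end{lemma}
\begin{proof}
Assume \eqref{eq:menu}. We claim that
\begin{equation}\label{eq:best}
f_k(y_i)>f_k(y_k)+2\qquad\text{whenever }i\ne k.
\end{equation}
For $i<k$, this is the first inequality of \eqref{eq:menu} at index $k$. For $i>k$, we use induction on $i$. Let $y_j$, with $j<i$, attain $m_i$. Then
\[
f_k(y_i)\ge f_0(y_i)>f_i(y_j)-\Delta_i(y_j)+2=f_{i-1}(y_j)+2\ge f_k(y_j)+2\ge f_k(y_k)+2.
\]
This proves the claim. In particular, the $y_i$ are distinct.

At the menu $A=\{y_0,\dots,y_M\}$, Eve's move depends only on her memory state, so some $y_k$ is never chosen. From a configuration attaining $f_k(y_k)$, let Adam move to $A$. Eve moves to some $y_i$ with $i\neq k$. The two edges have total weight $2$, so $f_k(y_i)\le f_k(y_k)+2$, contradicting \eqref{eq:best}.
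\end{proof}

\paragraph{Lines.}
We next find long ascending paths on which the slopes are almost constant.

\begin{lemma}\label{lem:line}
Let $Q\ge K$ and $H\ge1$ be integers with $\ell(Q)\ge2$ and $4H\le Q\ell(Q)$, and let $\delta=24(M+1)H/\ell(Q)$. There is a path of $H$ grid edges of weight $1$, starting at height $2Q$, on which
\begin{enumerate}
\item[(a)] all lags, and hence all slopes, are at most $3Q$;
\item[(b)] any two values of the same slope differ by at most $\delta$;
\item[(c)] all slopes are at least $\gamma(H)/(M+1)-2\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $R=\lfloor Q\ell(Q)/(4H)\rfloor$, so that $R\ge Q\ell(Q)/(8H)$. From $(2Q,2Q)$, go up $H$ steps and down $H$ steps, and do this $R$ times. This is a grid path, because its heights are at least $2Q$ and its last first coordinate is
\[
2Q+2HR\le Q+Q\ell(Q)<\tau_{2Q+1}.
\]
It ends at height $2Q$, where the lags are at most $2Q+K\le3Q$. Lags do not decrease, so (a) holds on the whole path. The sum of the $M+1$ lags increases by at most $3Q(M+1)$ in total. Hence, on one of the $R$ ascents, each lag increases by at most $3Q(M+1)/R\le\delta$. This ascent satisfies (b). Lemma~\ref{lem:slope} at its first position, together with (b), gives (c).
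\end{proof}

We call such a path $L$ a \emph{line} of \emph{base} $Q$ and length $H$. We write $\delta(L)$ for the number $\delta$, and $d(L)$ for the maximum of $\Delta_1$ on $L$. The next lemma says that if $M-1$ lines have well-separated slopes, then two further lines above them must nearly agree. For $M=1$ its separation hypothesis is empty.

\begin{lemma}\label{lem:compare}
Let $P\ge3M$ be an integer, and let $L_0,\dots,L_M$ be lines of length at least $12P$, with bases $Q_0,\dots,Q_M\le P$. Assume that, whenever $2\le i\le M$ and $j<i$, all slopes on $L_j$ exceed $3Q_i+5$. Then
\[
d(L_0)\le d(L_1)+\delta(L_0)+5.
\]
\end{lemma}
\begin{proof}
On these lines, the potentials of a position of height $s$ lie in $[s-3P,s+P]$, by (a) and $K\le P$. Let $y_0$ be the position of height $8P$ on $L_0$. Its potentials lie in $[5P,9P]$.

We choose $y_i$ on $L_i$ for $i=1,\dots,M$ in turn, so that
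\[
5P-3i\le m_i-3\le f_i(y_i)<m_i-2,\qquad\text{where }m_i=\min_{j<i}f_i(y_j).
\]
Suppose that $y_0,\dots,y_{i-1}$ have been chosen. Since $f_i(y_j)\ge f_j(y_j)$ for $j<i$, we have $5P-3(i-1)\le m_i\le9P$. The potential $f_i$ is at most $3P<m_i-2$ at the start of $L_i$, and at least $9P$ at its end. It increases by at most $1$ along each edge. So the last position of $L_i$ with $f_i<m_i-2$ is a suitable $y_i$.

Each $f_i(y_i)$ lies in $[4P,9P]$, so all heights lie in $[3P,12P]$, and the $y_i$ form a menu. For $i\ge2$, property (a) and the hypothesis give
\[
f_0(y_i)\ge f_i(y_i)-3Q_i\ge m_i-3-3Q_i>m_i+2-\min_{j<i}\Delta_i(y_j).
\]
By Lemma~\ref{lem:menu}, the second inequality of \eqref{eq:menu} must therefore fail for $i=1$. Thus
\[
m_1-3-\Delta_1(y_1)\le f_0(y_1)\le m_1+2-\Delta_1(y_0),
\]
and so $\Delta_1(y_0)\le\Delta_1(y_1)+5$. We conclude by (b).
\end{proof}

\paragraph{One memory state.}
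For positional strategies, we apply Lemma~\ref{lem:compare} to lines of increasing bases and add up the errors.

\begin{proof}[Proof of Theorem~\ref{thm:pos}(ii)]
By Lemma~\ref{lem:honest}, Eve wins $\Rate(g_\ell)$ in $G_\ell$. Suppose that a positional strategy wins $\Rate(h)$. We use the above with $M=1$ and $\gamma_i=h/i$, so that $\gamma$ is a positive multiple of $h$.

Choose $P_0\ge\max(K,96)$ with $\ell(P_0)\ge192$, and let $P_{i+1}=2P_i+\ell(P_i)$. Then $48P_{i+1}\le P_i\ell(P_i)$, so there is a line $L^i$ of base $P_i$ and length $12P_{i+1}$. It has
\[
\delta(L^i)=576\,\big(1+2P_i/\ell(P_i)\big).
\]
Lemma~\ref{lem:compare}, with $P=P_i$, $L_0=L^i$ and $L_1=L^{i-1}$, gives for $i\ge1$
\begin{equation}\label{eq:step}
d(L^i)\le d(L^{i-1})+\delta(L^i)+5.
\end{equation}

Let $u_i=h_\ell(P_i)-h_\ell(P_{i-1})$. Since $P_i\ge P_{i-1}+\ell(P_{i-1})$, we have $u_i\ge1$. Moreover,
\[
P_i/2\le P_i-P_{i-1}\le\sigma_{h_\ell(P_i)+1}-\sigma_{h_\ell(P_{i-1})}\le(u_i+1)\,\ell(P_i).
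\]
Hence $\delta(L^i)+5=O(u_i)$. Summing \eqref{eq:step} shows that $d(L^i)$ and $\delta(L^i)$ are both $O(h_\ell(P_i))$. For $P_i\le n<P_{i+1}$, property (c) now gives
\[
\gamma(n)\le\gamma(12P_{i+1})\le2d(L^i)+4\delta(L^i)=O(h_\ell(P_i))=O(h_\ell(n)).
\]
Thus $h=O(h_\ell)$.
\end{proof}

\paragraph{Several memory states.}
If Eve could beat the exponent $b$, there would be room for $M-1$ lines with separated slopes below any given one. They would use up all her memory states but one, and we could argue as in the positional case.

\begin{proof}[Proof of Theorem~\ref{thm:mem}(ii)]
Recall \eqref{eq:param}, and let $\ell(k)=\lceil(k+1)^r\rceil$. By Lemma~\ref{lem:honest}, Eve wins $\Rate(n^a)$ in $G_\ell$. Suppose that some $M$-state strategy ensures $S_n/n^b\to+\infty$ on every play. Put
\[
C=\max\Big(305,\ \frac{50(M+1)}{1-2^{-1/\rho}}\Big),\qquad\Lambda=(M+1)\big(C+96(M+1)\big).
\]
We use the above with all the $\gamma_i$, and hence $\gamma$, equal to $\Lambda n^b$. In what follows, $Q$ is a sufficiently large integer.

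Since $1/\rho<1$, Lemma~\ref{lem:line} provides a line $L(Q)$ of base $Q$ and length $H=\lceil Q^{r+1/\rho}\rceil$. It has $\delta(L(Q))\le48(M+1)Q^{1/\rho}$. As $b(r+1/\rho)=1/\rho$, we have $\gamma(H)\ge\Lambda Q^{1/\rho}$. By (c),
\begin{equation}\label{eq:large}
\text{all slopes on $L(Q)$ are at least $CQ^{1/\rho}$.}
\end{equation}

We apply Lemma~\ref{lem:compare} with $P=2Q$ to the following lines:
\begin{itemize}
\item $L_0=L(2Q)$;
\item $L_i=L(Q_i)$ for $1\le i<M$, where $Q_i=\lceil Q^{\rho^{1-i}}\rceil$, so that $L_1=L(Q)$;
\item a line $L_M$ of base $Q_M=\lceil100Q^a\rceil$ and length $24Q$, which exists because $Q_M\ell(Q_M)\ge Q_M^{1+r}\ge96Q$.
\end{itemize}
All bases are at most $P$. Since $a=\rho^{1-M}$, the lines $L_0,\dots,L_{M-1}$ have bases at least $Q^{a\rho}$, and hence lengths at least $Q^{a(1+\rho r)}$. This exceeds $12P$ because $a(1+\rho r)>a(1+r)=1$.

For the separation hypothesis, let $2\le i\le M$ and $j<i$. Then $Q_i\le101Q^{\rho^{1-i}}$, while $L_j$ has base at least $Q^{\rho^{2-i}}$. By \eqref{eq:large}, the slopes on $L_j$ are at least $305Q^{\rho^{1-i}}>3Q_i+5$.

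The lemma therefore applies, and yields
\[
d(L(2Q))\le d(L(Q))+49(M+1)(2Q)^{1/\rho}
\]
for all large $Q$. Summing over powers of two, we obtain
\[
d(L(2^k))\le\frac{49(M+1)}{1-2^{-1/\rho}}\,2^{k/\rho}+O(1).
\]
For large $k$, this contradicts \eqref{eq:large} and the choice of $C$.
\end{proof}

This completes the proofs of Theorems~\ref{thm:pos} and~\ref{thm:mem}.

\begin{proof}[Proof of Corollary~\ref{cor}]
For (i), we have $\Poly=W(\gamma_\bullet)$ with $\gamma_K(n)=n^{1/(K+1)}/K$. Apply Lemma~\ref{lem:transfer} with $W'=\Poly$, taking for $Y_K$ the graph of Lemma~\ref{lem:upperM} with $M=2$ and $a=1/(K+1)$. So two states suffice. For $\ell(k)=k+1$, Eve wins $\Poly$ in $G_\ell$. If she did so positionally, the proof of Theorem~\ref{thm:pos}(ii), run with these rates $\gamma_K$, would show that one of them is $O(h_\ell)=O(\log n)$, which is false.

Item (ii) follows from Theorem~\ref{thm:mem}(ii), as $b<a$ for every $M\ge2$.

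The equivalence in (iii) follows from Theorem~\ref{thm:pos}. The given pace satisfies $\ell(2k)/\ell(k)\to1$, so $\tau_k=\Theta(k\ell(k))$ and $h_\ell(n)=\Theta(n/\ell(n))$. Evaluating at $n=\tau_k$, we see that $g_\ell=O(h_\ell)$ if and only if $\ell(k\ell(k))=O(\ell(k))$. The logarithm of $\ell(k\ell(k))/\ell(k)$ is $(\theta+o(1))(\ln k)^{2\theta-1}+o(1)$, which is bounded exactly when $\theta\le1/2$.
\end{proof}

\section{Unbounded weights}\label{sec:unb}

When the weights are unbounded, Adam reaches any height in one step. There is then room for any number of positions with separated slopes.

\begin{proof}[Proof of Theorem~\ref{thm:unb}]
We modify $G_\ell$ as follows. The positions are $o$ and all pairs $(n,s)\in\N^2$ with $1\le n<\tau_{s+1}$. There is a grid edge $(n,s)\re{s'-s}(n+1,s')$ between any two positions of this form. Every nonempty finite set of positions is a menu. Restart and menu edges are as before. Lemma~\ref{lem:honest}, the construction of the potentials, and Lemmas~\ref{lem:slope} and~\ref{lem:menu} remain valid with the same proofs. In particular, Eve wins $\Rate(g_\ell)$ from $o$.

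Suppose that an $M$-state strategy wins $\Rate(h)$ from $o$, and define $\gamma$, $K$ and the potentials from $\gamma_i=h/i$. Let $Q\ge K$ with $\ell(Q)\ge2$, and let $s\ge2Q$. Since $Q\ell(Q)+2<\tau_{2Q+1}$, there is a grid path
\[
(1,s)\to(2,s)\to\dots\to(Q\ell(Q)+1,s)\to(Q\ell(Q)+2,2Q).
\]
It ends at height $2Q$, so all lags on it are at most $3Q$. Cut its part of height $s$ into $Q$ blocks of $\ell(Q)$ edges. On one block, every lag increases by at most $3(M+1)$. Let $y(Q,s)$ be the first position of that block. Its potentials lie in $[s+K-3Q,s+K]$, and by Lemma~\ref{lem:slope} its slopes are at least
\[
\eta(Q)=\frac{\gamma(\ell(Q))}{M+1}-3(M+1).
\]

The function $\eta$ is non-decreasing and unbounded. So we can choose $Q_M<\dots<Q_0$, with $Q_M\ge K$ and $\ell(Q_M)\ge2$, such that $\eta(Q_{i-1})>3Q_i+5$ for $1\le i\le M$. Let $s_0=2Q_0+M(3Q_0+3)$ and $y_0=y(Q_0,s_0)$. For $i=1,\dots,M$ in turn, let
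\[
m_i=\min_{j<i}f_i(y_j),\qquad s_i=\lceil m_i\rceil-K-3,\qquad y_i=y(Q_i,s_i).
\]
We have $s_i\ge\min_{j<i}s_j-3Q_0-3$, so $s_i\ge2Q_0$ and $y_i$ is well defined. All potentials of $y_i$ lie in $[m_i-3-3Q_i,\ m_i-2)$, and all slopes of $y_0,\dots,y_{i-1}$ exceed $3Q_i+5$. Hence \eqref{eq:menu} holds for every $i$, contradicting Lemma~\ref{lem:menu}.
\end{proof}

\end{document}
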